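\documentclass[aps,pre,preprint]{revtex4}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\dd}{{\rm d}}
\newcommand{\ee}{{\rm e}}
\newcommand{\ii}{{\rm i}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\rmax}{r_{\max}}
\newcommand{\td}{\tau_{\rm d}}

\begin{document}

\title{A ceiling on feedback-induced resonances in the receptive fields of spiking neurons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Spike-triggered feedback can turn the receptive field of a neuron into a resonator, and in mean-field theory the resonance diverges at a critical feedback strength. Here we study what replaces this divergence when feedback is carried by actual spikes. We consider $N$ linear-nonlinear Poisson neurons with smooth bounded nonlinearities, regular integrable filters, and couplings of any sign and strength. We prove that, in every stationary state, the effective gain at frequency $\omega\neq0$ is at most $C(1+N/|\omega|)$ times the largest intrinsic gain. The constant $C$ is explicit and grows at most linearly with the coupling strength. No stability or mixing assumption is needed. If the neurons are identical and share a feedback current that is filtered together with a white-noise stimulus of contrast $c$, then $N$ can be replaced by a multiple of $1/\eta$, where $\eta=1/N+c^2$. For such a population, with cascade filters and a sigmoid operated at its steepest point, we also derive the line shapes as $\eta\to0$. The mean-field filter is recovered below the instability, the resonant gain has order $\eta^{-1/2}$ at the instability, and Lorentzian lines with height of order $\eta^{-1}$ appear just beyond it. The ceiling is therefore attained up to a constant factor.

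\keywords{Receptive field \and Feedback \and Resonance \and Hawkes process}
\end{abstract}

\maketitle

\section{Introduction}

Sensory neurons are commonly characterized by correlating their spikes with a fluctuating stimulus \cite{Chichilnisky}. The resulting filter reflects both the way the cell integrates currents and the currents that its own spikes evoke \cite{BendaHerz,PillowSimoncelli}. Urdapilleta and Samengo \cite{US} separated these contributions by distinguishing an intrinsic from an effective receptive field. They computed the relation between the two for \emph{perfect} feedback, which is driven by the firing probability and corresponds to an infinite population. They found that negative feedback creates a resonance, whose peak diverges at a critical coupling. Beyond that coupling, their filter is no longer defined.

They also examined two departures from this idealization. In simulations of a finite population of linear neurons, the effective filter did not depend on the population size. For an infinite population of nonlinear neurons, they argued that saturation prevents the peak from growing indefinitely. A neural circuit, however, is both finite and nonlinear. It is then unclear how high a resonance can be, and what limits it.

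Finite nonlinear circuits of this kind are known as generalized linear models \cite{Pillow} or nonlinear Hawkes processes \cite{BM}. Their responses have been approximated by moment and loop expansions \cite{Naud,Ocker}. Their oscillations have been studied through mean-field and diffusion limits \cite{DL} and, in related networks, through formal noisy amplitude equations \cite{BH}. The reduced oscillators are well understood \cite{Julicher,OMH,Tantet}. An approximation of trajectories over a limited time does not, however, control the response at a real frequency, which involves a derivative and an infinite time horizon.

General inequalities are available from nonequilibrium physics. Fluctuation-response inequalities, which also hold for history-dependent event rates, bound the squared response divided by the power spectrum \cite{DechantFRI,Kwon,ZhengLu}. They allow the two quantities to diverge together. The closest antecedent of our work is Dechant's bound on spectral peaks in terms of entropy production \cite{Dechant}. That quantity is typically infinite in a spiking network, because the jump caused by a spike has no reverse. Other bounds require a finite number of states \cite{Jia}. To our knowledge, no absolute bound polynomial in size and coupling has been given for the resonances of a nonlinear spiking network.

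In this work we prove such a bound, for arbitrary connectivity, smooth bounded nonlinearities, and regular filters that may have integrable power-law tails. We then show that, in the population model of Ref.~\cite{US}, the contrast of the probing stimulus imposes a second ceiling, independent of the population size. Finally, for cascade filters and a sigmoid operated at its steepest point, we use these estimates to compute the effective receptive field below, at, and just beyond the instability, in the limit of weak noise. The calculation shows that both ceilings have the correct order.

\section{Results}

\subsection{Theoretical description of spiking feedback}

We consider $N$ neurons with spike counts $\mathcal N_j$. Given the past, neuron $j$ fires at rate $r_j(t)=f_j(q_j(t))$, where
\begin{equation}\label{model}
q_j(t)=b_j+\int_{-\infty}^t h_j(t-t')\,s(t')\,\dd t'-\sum_{l=1}^N\int_{-\infty}^t k_{jl}(t-t')\,\dd\mathcal N_l(t').
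\end{equation}
Here $h_j$ is the intrinsic receptive field, and $k_{jl}$ is the feedback evoked by a spike of neuron $l$. The stimulus is white noise of contrast $c\ge0$, that is, $s\,\dd t=c\,\dd W$ with $W$ a Brownian motion. We make two assumptions throughout.

\begin{enumerate}
\item[(H1)] Each $f_j$ is smooth, has bounded derivatives of all orders, and satisfies $0\le f_j\le\rmax$.
\item[(H2)] The filters $h_j$ and $k_{jl}$ are $C^2$ on $[0,\infty)$. For some $\epsilon>0$, their derivatives of order $n=0,1,2$ are $O(t^{-1-n-\epsilon})$ as $t\to\infty$.
\end{enumerate}

We fix $\ell$ such that $f_j'^2\le\ell^2f_j$ for all $j$. By Taylor's formula, $\ell^2=2\max_j\sup|f_j''|$ is always a valid choice. A \emph{stationary state} is a stationary solution on the whole time axis, with $W$ Brownian and $r_j$ the firing intensities relative to the joint history. We do not assume that it is unique. Averages in a given stationary state are written $\langle\cdot\rangle$, and $\|v\|_p=\langle|v|^p\rangle^{1/p}$.

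The population of Ref.~\cite{US}, endowed with a nonlinearity, is the case
\begin{equation}\label{shared}
f_j=f,\quad h_j=h,\quad b_j=b,\quad k_{jl}(t)=\frac gN\int_0^t h(t-t')\,\ee^{-t'/\td}\,\dd t',
\end{equation}
with $g\neq0$. We call it \emph{shared feedback}. Each spike injects an exponentially decaying current, which passes through the same filter as the stimulus.

Let $\xi_t(\tau)$, $\tau\ge0$, be the value that the vector $q(t+\tau)$ would take if there were no stimulus and no spikes after time $t$. The function $\xi_t$ is a Markov state, and $\E_\xi$ denotes expectation for the network started from $\xi$. A stimulus flash of unit area adds $h=(h_j)_j$ to the state, and a spike of neuron $l$ subtracts $k_l=(k_{jl})_j$. For a function $v$ of the state, we write $\partial_pv$ for its derivative in the direction $p$, and $\Delta_lv(\xi)=v(\xi-k_l)-v(\xi)$.

The effective receptive field is the mean response to a weak flash,
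\begin{equation}\label{hfb}
h_j^{\rm fb}(t)=\big\langle\partial_h\,\E_\xi\,r_j(t)\big\rangle .
\end{equation}
For $c=0$, this is the linear response function. For $c>0$, the correlation between $s(0)$ and $r_j(t)$ equals $c^2h_j^{\rm fb}(t)$, by Eq.~(\ref{corr}) below. Hence Eq.~(\ref{hfb}) is proportional to the spike-triggered average. We denote Laplace transforms by a tilde, and their argument $z$ always satisfies $\re z>0$.

Let $A(q)$ be a smooth complex function, bounded together with each of its derivatives, and define
\begin{equation}\label{defu}
u(\xi)=\E_\xi\int_0^\infty\ee^{-zt}A(q(t))\,\dd t,\qquad G_l=\frac{\partial A}{\partial q_l}+f_l'(q_l)\,\Delta_lu .
\end{equation}
In Appendix~\ref{appA} we verify that $u$ has bounded derivatives of all orders, and that for any bounded function $v$ with this property,
\begin{align}
Lv&:=\lim_{\delta\downarrow0}\frac{\E_\xi v(\xi_\delta)-v(\xi)}\delta=\partial_{\xi'}v+\frac{c^2}2\partial_h^2v+\sum_lr_l\Delta_lv,\qquad\langle Lv\rangle=0,\label{gen}\\
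c\,\partial_hv&=\lim_{\delta\downarrow0}\delta^{-1}\E_\xi[W_\delta\,v(\xi_\delta)],\label{corr}
\end{align}
where $\xi'=\dd\xi/\dd\tau$ and $W_0=0$. We also verify that
\begin{equation}\label{resp}
Lu=zu-A,\qquad\partial_pu(\xi)=\sum_l\int_0^\infty\ee^{-z\tau}p_l(\tau)\,\E_\xi G_l(\xi_\tau)\,\dd\tau .
\end{equation}
The last identity expresses a response through the consequences of single events, as in Ref.~\cite{ZhengLu}. Taking $A=r_j$ and $p=h$, we obtain
\begin{equation}\label{exact}
\tilde h_j^{\rm fb}(z)=\sum_l\tilde h_l(z)\,\langle G_l\rangle .
\end{equation}

\subsection{A ceiling on feedback-induced resonances}

The filters enter the bound through a single number,
\begin{align}\label{beta}
\beta=\max_j\Bigg\{&\rmax\sum_l\int_0^\infty t\,|k_{jl}'|\,\dd t+\frac c2\Big(\int_0^\infty h_j^2\,\dd t\Big)^{1/2}\nonumber\\
&+\int_0^\infty\Big[\int_\tau^\infty\Big(\rmax\sum_lk_{jl}'^2+c^2h_j'^2\Big)\dd t\Big]^{1/2}\dd\tau\Bigg\}.
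\end{align}
It is finite by (H2), and grows at most linearly when all couplings are multiplied by a common factor. It stays bounded as $N\to\infty$ if the couplings scale as $1/N$. We set
\[
\bar r=\max_j\langle r_j\rangle\le\rmax,\qquad K=\rmax\big(\sqrt{\bar r}+\ell\beta\big).
\]

\begin{theorem}\label{th1}
Assume (H1) and (H2). In every stationary state, for every neuron $j$ and all $\re z>0$,
\begin{equation}\label{ceiling}
|\tilde h_j^{\rm fb}(z)|\le\ell\,\max_l|\tilde h_l(z)|\left(2\sqrt{\bar r}+\frac{NK}{|z|}\right).
\end{equation}
Moreover, the power spectrum of $r_j$, defined by $\langle r_j(0)r_j(t)\rangle=\int\ee^{\ii\omega t}\,\dd S_j(\omega)/2\pi$, is absolutely continuous on $\omega\ne0$, with
\begin{equation}\label{spec}
\frac{\dd S_j}{\dd\omega}\le\frac K{|\omega|}\left(2\sqrt{\bar r}+\frac{NK}{|\omega|}\right).
\end{equation}
\end{theorem}

The denominator in Eq.~(\ref{ceiling}) is $|z|$, so the bound survives as $\re z\to0$. By Fatou's theorem, the frequency response $\tilde h_j^{\rm fb}(\ii\omega)$ exists for almost every $\omega$ and obeys the same bound. By the Paley--Wiener theorem, $h_j^{\rm fb}$ becomes square integrable after a first-order high-pass filter.

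The proof rests on the fact that a stationary network has no preferred phase. Advancing its state in time is equivalent to a small change of its inputs over one memory span, and the effect of that change is controlled by the effect of single spikes. This idea is related to the arguments behind the Mermin--Wagner theorem \cite{MW} and kinetic uncertainty relations \cite{KUR}. Here it takes the following form.

\begin{lemma}\label{lem1}
For every bounded measurable function $\theta$ of the state,
\begin{equation}\label{shift}
|\langle\theta Lu\rangle|\le\Big|\Big\langle\theta\sum_lr_l\Delta_lu\Big\rangle\Big|+\sum_l\beta_l(\theta)\,\|G_l\|_2,
\end{equation}
where
\[
\beta_l(\theta)=\int_0^\infty\|\theta\,\xi_l'(\tau)\|_2\,\dd\tau+\frac c2\|\theta\|_2\Big(\int_0^\infty h_l^2\,\dd t\Big)^{1/2}\le\beta\sup|\theta| .
\]
\end{lemma}

\noindent\emph{Proof.} We must bound the first two terms of Eq.~(\ref{gen}). By Eq.~(\ref{resp}) with $p=\xi'$,
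\[
\langle\theta\,\partial_{\xi'}u\rangle=\sum_l\int_0^\infty\ee^{-z\tau}\big\langle\theta(\xi_0)\,\xi'_{0,l}(\tau)\,G_l(\xi_\tau)\big\rangle\,\dd\tau .
\]
The Cauchy--Schwarz inequality and stationarity give the first part of $\beta_l(\theta)$.

For the second term, we apply Eq.~(\ref{corr}) to $v=\partial_hu$, express $\partial_hu(\xi_\delta)$ through Eq.~(\ref{resp}), and shift time by $\tau+\delta$. This gives $c\langle\theta\,\partial_h^2u\rangle=\lim_{\delta\downarrow0}\sum_l\langle G_l(\xi_0)I_l^\delta\rangle$, with
\[
I_l^\delta=\frac1\delta\int_0^\infty\ee^{-z\tau}h_l(\tau)\,\theta(\xi_{-\tau-\delta})\,(W_{-\tau}-W_{-\tau-\delta})\,\dd\tau .
\]
By the stochastic Fubini theorem, $I_l^\delta$ is an It\^o integral. Its integrand at time $t$ is the average of $\ee^{-z\tau}h_l(\tau)\theta(\xi_{-\tau-\delta})$ over $-t-\delta<\tau<-t$, with $h_l=0$ at negative times. It is adapted, because $-\tau-\delta<t$. The It\^o isometry and Jensen's inequality yield $\|I_l^\delta\|_2^2\le\|\theta\|_2^2\int h_l^2$, which proves Eq.~(\ref{shift}).

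Finally, we split the spike counts into their compensators and orthogonal martingales, and find
\[
\|\xi_j'(\tau)\|_2\le\rmax\sum_l\int_\tau^\infty|k'_{jl}|\,\dd t+\Big[\int_\tau^\infty\Big(\rmax\sum_lk_{jl}'^2+c^2h_j'^2\Big)\dd t\Big]^{1/2}.
\]
Integration over $\tau$ gives $\beta_j(\theta)\le\beta\sup|\theta|$. \hfill$\square$

\medskip
\noindent\emph{Proof of Theorem~\ref{th1}.} Define
\begin{equation}\label{energy}
X^2=N\sum_l\langle r_l|\Delta_lu|^2\rangle,\qquad\mathcal E=\frac{X^2}N+c^2\|\partial_hu\|_2^2 .
\end{equation}
The identity $\langle L|u|^2\rangle=0$ reads $\mathcal E=-2\re\langle\bar uLu\rangle$. We substitute $u=(A+Lu)/z$ in the first factor and discard the nonpositive term $-2\re(1/z)\|Lu\|_2^2$. Thus,
\begin{equation}\label{first}
\mathcal E\le\frac2{|z|}\,|\langle\bar ALu\rangle| .
\end{equation}
Since $\langle Lu\rangle=0$, any constant may be subtracted from $A$ on the right. These steps parallel those of Ref.~\cite{Dechant}, and Lemma~\ref{lem1} takes the place of the entropy-production estimate used there.

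We now choose $A=r_j$ and $\theta=r_j-\rmax/2$. By Cauchy--Schwarz,
\begin{equation}\label{cs}
\sum_l\langle r_l|\Delta_lu|\rangle\le\sqrt{\bar r}\,X,\qquad\sum_l\|G_l\|_2\le\ell\,(\sqrt{\bar r}+X).
\end{equation}
Lemma~\ref{lem1} and Eq.~(\ref{first}) then give
\begin{equation}\label{closed}
|z|\,\mathcal E\le2|\langle ALu\rangle|\le K(\sqrt{\bar r}+X).
\end{equation}
Together with $X^2\le N\mathcal E$, this is a quadratic inequality for $X$, and it implies
\begin{equation}\label{Xbound}
X\le\sqrt{\bar r}+NK/|z| .
\end{equation}
Equations (\ref{exact}), (\ref{cs}) and (\ref{Xbound}) prove Eq.~(\ref{ceiling}).

The Poisson integral of the measure $\dd S_j$ at the point $z$ is
\[
2\re\langle Au\rangle=2\re\frac{\langle A^2\rangle+\langle ALu\rangle}z\le\frac{2\rmax^2\re z}{|z|^2}+\frac K{|z|}\Big(2\sqrt{\bar r}+\frac{NK}{|z|}\Big).
\]
As $\re z\to0$, the Poisson integrals converge vaguely to $\dd S_j$. This proves absolute continuity away from zero, and Eq.~(\ref{spec}). \hfill$\square$

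\subsection{Effect of stimulus contrast}

With shared feedback, a spike has the same effect as a small deflection of the stimulus. The fluctuations of the stimulus therefore limit the influence of each spike.

\begin{theorem}\label{th2}
Assume (H1), (H2) and shared feedback, Eq.~(\ref{shared}). Then Eqs.~(\ref{ceiling}) and (\ref{spec}) hold with $N$ replaced by $N_{\rm eff}$, where
\begin{equation}\label{neff}
\frac1{N_{\rm eff}}=\frac1N+\frac{c^2}{\rmax g^2\td^2}\exp\Big(-\frac{g^2\td}{2N^2c^2}\Big),
\end{equation}
and the last term is zero if $c=0$.
\end{theorem}

\noindent\emph{Proof.} Let $c>0$ and $\psi(t)=-(g/N)\ee^{-t/\td}$. We write $\E_\xi^\psi$ for expectation when $\psi$ is added to the stimulus. Under $\E^\psi_\xi$, the process $q$ has the same law as under $\E_{\xi-k_l}$, and the generator is $L+\psi(t)\partial_h$. Dynkin's formula for $\ee^{-zt}u(\xi_t)$ gives
\begin{equation}\label{spikeflash}
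\Delta_lu(\xi)=\int_0^\infty\ee^{-zt}\psi(t)\,\E_\xi^\psi\,\partial_hu(\xi_t)\,\dd t .
\end{equation}
By the Cameron--Martin theorem, the perturbed law has a density with respect to the unperturbed one, and its second moment is $B=\exp(\int\psi^2/c^2)=\exp(g^2\td/2N^2c^2)$. Hence $|\E_\xi^\psi v(\xi_t)|^2\le B\,\E_\xi|v(\xi_t)|^2$ for any $v$. Minkowski's inequality and stationarity yield
\[
\|\Delta_lu\|_2\le\frac{|g|\td}N\sqrt B\,\|\partial_hu\|_2,\qquad\text{so}\qquad X^2\le\rmax g^2\td^2B\,\|\partial_hu\|_2^2 .
\]
By Eq.~(\ref{energy}), $X^2\le N_{\rm eff}\,\mathcal E$. We use this inequality after Eq.~(\ref{closed}), and the rest of the proof is unchanged. \hfill$\square$

\medskip
We now fix units and introduce the total noise level
\[
\eta=\frac1N+c^2 .
\]
Treating the cases $c^2\le1/N$ and $c^2>1/N$ separately, we see that $N_{\rm eff}\le C/\eta$, with $C$ depending only on $g$, $\td$ and $\rmax$. At a given nonzero frequency and for $c\le1$, the gain obtained by reverse correlation is thus $O(c^{-2})$, however large the population.

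\subsection{Receptive fields across the instability}

We next consider shared feedback with $g>0$, and an intrinsic filter made of at least two leaky integrators in series,
\[
\tilde h(z)=\prod_{l=2}^m\frac1{z+a_l},\qquad P(z)=\prod_{l=1}^m(z+a_l),\qquad a_l>0,\quad a_1=\frac1\td,\quad m\ge3 .
\]
In addition to (H1), we assume the following.

\begin{enumerate}
\item[(H3)] The slope $f'$ is positive and has a strict global maximum at $q_0$, with $f'''(q_0)<0$. The operation point is $q_0$, that is, $b=q_0+gf(q_0)/P(0)$.
\end{enumerate}

The error functions used in Ref.~\cite{US} satisfy (H3) when operated at their midpoint. We write $f_0=f(q_0)$ and $f_0'=f'(q_0)$. The state reduces to a vector $x\in\mathbb R^m$, with $q=q_0+x_m$ and
\begin{align}\label{cascade}
\dd x_1&=-(a_1x_1+f_0)\,\dd t+N^{-1}\textstyle\sum_j\dd\mathcal N_j,\nonumber\\
\dd x_2&=-(a_2x_2+gx_1)\,\dd t+c\,\dd W,\\
\dd x_l&=(x_{l-1}-a_lx_l)\,\dd t,\qquad3\le l\le m .\nonumber
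\end{align}
Replacing each $\dd\mathcal N_j$ by $f(q)\,\dd t$ and setting $c=0$ gives the perfect-feedback flow, $\dot x=V(x)=Mx+[f(q)-f_0]\mathbf e_1$. The matrix $M$ is triangular, with eigenvalues $-a_l$. The origin loses stability at the coupling $g_c$ and frequency $\omega_c$ defined by
\[
\sum_l\arctan(\omega_c/a_l)=\pi,\qquad g_cf_0'=|P(\ii\omega_c)| .
\]

To describe the critical regime, we set
\[
\zeta_1=-\frac{g_c}{P'(\ii\omega_c)},\qquad\zeta_2=\frac{\ii\omega_c+a_1}{P'(\ii\omega_c)},\qquad D=\frac{f_0|\zeta_1|^2}N+c^2|\zeta_2|^2 .
\]
For a real detuning $\mu$, let $\alpha=\mu f_0'\zeta_1/g_c$ and $\gamma=-f'''(q_0)\zeta_1/2$. Their real parts are denoted $\alpha_r$ and $\gamma_r$, and $\gamma_r>0$ (Appendix~\ref{appB}). Let $Z_t$ be the stationary Stuart--Landau process
\begin{equation}\label{SL}
\dd Z=(\alpha Z-\gamma|Z|^2Z)\,\dd t+\dd\mathcal W,
\end{equation}
where $\mathcal W$ is an isotropic complex Brownian motion with $\E|\mathcal W_t|^2=t$. Its susceptibility is
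\begin{equation}\label{chi}
\chi(\nu)=2\int_0^\infty\ee^{-\nu t}\,\E\big[(\gamma_r|Z_0|^2-\alpha_r)\bar Z_0Z_t\big]\,\dd t .
\end{equation}

We call a coupling $g>g_c$ \emph{oscillatory} if the origin is hyperbolic and $V$ has a hyperbolic stable periodic orbit $\Gamma$ that attracts every nonzero trajectory bounded on the whole time axis. Let $\Omega$ be its angular frequency and $\phi$ its asymptotic phase. The latter is smooth near $\Gamma$ and satisfies $V\cdot\nabla\phi=\Omega$ \cite{HPS}. Writing $\langle\cdot\rangle_\Gamma$ for the time average on $\Gamma$, and $\partial_l=\partial/\partial x_l$, we define
\begin{gather*}
D_\phi=\Big\langle\frac fN(\partial_1\phi)^2+c^2(\partial_2\phi)^2\Big\rangle_\Gamma,\qquad\Omega_1=\frac12\Big\langle\frac fN\partial_1^2\phi+c^2\partial_2^2\phi\Big\rangle_\Gamma,\\
\hat f_n=\langle f\ee^{-\ii n\phi}\rangle_\Gamma,\qquad d_n=\langle f'\partial_1\phi\,\ee^{\ii n\phi}\rangle_\Gamma,\qquad\rho_n=\ii n\hat f_nd_n .
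\end{gather*}

\begin{theorem}\label{th3}
Consider Eq.~(\ref{cascade}) under (H1) and (H3), in any stationary state. Let $R=\tilde h^{\rm fb}/\tilde h$, and let $\eta\to0$, with $c=0$ allowed. The following estimates are uniform on the indicated subsets of $\re z>0$, and hence also hold for the frequency response.

\emph{(a)} For fixed $0<g<g_c$, and $|z|$ bounded away from zero and infinity,
\begin{equation}\label{below}
R(z)=\frac{f_0'P(z)}{P(z)+gf_0'}+O(\sqrt\eta).
\end{equation}

\emph{(b)} For $g=g_c+\mu\sqrt D$ with $\mu$ fixed, and bounded $\nu$,
\begin{equation}\label{at}
\sqrt D\,R(\ii\omega_c+\nu\sqrt D)\longrightarrow f_0'^2\zeta_1\,\chi(\nu).
\end{equation}
The function $\chi$ does not vanish identically.

\emph{(c)} There is $g_1>g_c$ such that every $g\in(g_c,g_1)$ is oscillatory. For any fixed oscillatory $g$, any integer $n\ne0$, and $|z-\ii n\Omega|\le\Omega/2$,
\begin{equation}\label{above}
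R(z)=\frac{\rho_n}{z-\ii n(\Omega+\Omega_1)+n^2D_\phi/2}+o(1/\eta).
\end{equation}
The ratio $D_\phi/\eta$ is bounded away from zero and infinity. At least one $\rho_n$ is nonzero, because
\begin{equation}\label{sumrule}
-g\sum_{n\ne0}\rho_n\frac{P'(\ii n\Omega)}{P(\ii n\Omega)^2}=1 .
\end{equation}
\end{theorem}

Equation (\ref{below}) is the linearized filter of Ref.~\cite{US}, now derived from the spiking model. Equations (\ref{at}) and (\ref{above}) have the forms expected from amplitude and phase reductions \cite{BH,Julicher,OMH,Tantet}. The theorem establishes them for the spiking population itself, up to the real frequency axis.

By part (c), some peak has height of order $1/\eta$, while $K$ remains bounded. Theorems~\ref{th1} and \ref{th2} therefore have the optimal order in $N$ and in $c$. The factor $1/|\omega|$ is also optimal as $\omega\to0$. Indeed, at $c=0$, stretching all filters by a large integer $n$ at fixed area is equivalent, after a change of time unit, to multiplying $N$ by $n$. The stretched population has a peak of order $nN$ at a frequency of order $1/n$, and $\beta$ does not increase.

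The proof of Theorem~\ref{th3} is given in Appendices~\ref{appB} and \ref{appC}. We solve $(z-L)u=f$ approximately, and apply the ceiling argument to the error. No estimate of the mixing time of the spiking network is required.

\section{Discussion and conclusions}

We have bounded the resonances that spike-triggered feedback can create in a finite network of linear-nonlinear Poisson neurons. Under (H1) and (H2), the bound holds whether the mean-field dynamics is stable, oscillatory, multistable or chaotic. It also excludes spectral lines in the firing rates at nonzero frequency, even for feedback with integrable power-law memory.

The results qualify two conclusions of Ref.~\cite{US}. First, saturation bounds the firing rate but does not by itself bound the receptive field. The neurons of Theorem~\ref{th3} saturate, yet their peak gain diverges as $\eta\to0$, at the instability and throughout an interval beyond it. The peak is kept finite by the fluctuations of the spikes and of the stimulus. Second, the independence of population size found for linear neurons fails in this regime. Under weak stimulation, the resonant gain grows as $\sqrt N$ at the instability and as $N$ beyond it.

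The dependence on contrast suggests an experimental test. In an oscillatory population with weak noise, the width of each line is, to leading order, an affine function of $c^2$ with an intercept proportional to $1/N$. The product of width and height is constant. A receptive field can thus change with contrast while all feedback parameters stay fixed.

The results have limits. The ceiling gives no information at zero frequency, and we do not claim that its constant is optimal. Unbounded and discontinuous nonlinearities are not covered. The line shapes require cascade filters and (H3). Far beyond the instability, they also require the coupling to be oscillatory, which we have verified only near $g_c$.

\appendix

\section{Generator and response formula}\label{appA}

We take as state space the continuous functions $[0,\infty)\to\mathbb R^N$ that have a limit at infinity, with the supremum norm. A state is \emph{regular} if $\xi'$ also belongs to this space. In a stationary state, (H2) and the Burkholder--Rosenthal inequality give $\|\xi^{(n)}(\tau)\|_p\le C_p(1+\tau)^{-n-\epsilon}$ for $n=1,2$ and all $p<\infty$. Hence $\xi$ is almost surely regular, and $\sup|\xi'|\le\int|\xi''|$ has all moments. Starting from $\xi$, we have
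\[
\xi_t=\xi(t+\cdot)+c\int_0^th(t-t'+\cdot)\,\dd W_{t'}-\sum_l\int_0^tk_l(t-t'+\cdot)\,\dd\mathcal N_l(t').
\]
Bounded intensities determine the law of this process. It can be constructed by proposing candidate spikes to each neuron at Poisson rate $\rmax$, and accepting each with probability $f_l(q_l)/\rmax$.

Condition on $W$ and on the $n_t$ candidates before time $t$. The expectation of $A(q(t))$ is then a sum over sequences of decisions. Each term is a product of $n_t$ probabilities and one value of $A$, and each factor has bounded derivatives in $\xi$. A derivative of order $n$ acts on at most $n$ factors. We bound these by constants, and sum over the decisions in reverse chronological order. Undifferentiated probabilities sum to one, so the derivative is at most $C_n(1+n_t)^n$. After averaging, this bound is polynomial in $t$. Thus $u$ has bounded derivatives of all orders, and $\tilde h_j^{\rm fb}$ is analytic in $\re z>0$.

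Now consider a first derivative in the direction $p$. Acting on $A$, it gives $p(t)\cdot\nabla A(q(t))$. Acting on the decision for a candidate of neuron $l$ at time $t'$, it gives $p_l(t')f_l'/\rmax$ times the difference between the expected outcomes after acceptance and after rejection. We integrate against $\ee^{-zt}$ and average over the later noise and candidates. The difference then becomes $\ee^{-zt'}\Delta_lu(\xi_{t'-})$. Since candidates arrive at rate $\rmax$, the second identity in Eq.~(\ref{resp}) follows.

For regular $\xi$ and small $\delta$, the shifted state is $\xi+\delta\xi'+o(\delta)$. The stimulus adds a centered term $cW_\delta h+O(\delta\sup_{t\le\delta}|W_t|)$. Neuron $l$ fires with probability $r_l\delta+o(\delta)$, and two or more spikes have probability $O(\delta^2)$. Taylor's formula gives the limits in Eqs.~(\ref{gen}) and (\ref{corr}), with quotients bounded by $C(1+\sup|\xi'|)$. These limits may therefore be averaged, which yields $\langle Lv\rangle=0$ and Dynkin's formula. An additional continuous stimulus $\psi$ adds $\psi\,\partial_h$ to $L$ in the same expansion. Finally, the Markov property gives
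\[
u(\xi)=\E_\xi\Big[\int_0^\delta\ee^{-zt}A\,\dd t+\ee^{-z\delta}u(\xi_\delta)\Big],
\]
and hence $Lu=zu-A$.

\section{The perfect-feedback flow and the stationary distribution}\label{appB}

From here on we work with Eq.~(\ref{cascade}), whose generator is
\[
Lv=V\cdot\nabla v+f(q)\,(N\Delta v-\partial_1v)+\frac{c^2}2\partial_2^2v,\qquad\Delta v=v(x+\mathbf e_1/N)-v(x).
\]
The letters $C$ and $\kappa$ denote positive constants independent of $N$ and $c$.

\subsection{Local behavior}

The Jacobian $J$ of $V$ at the origin has characteristic polynomial $P+gf_0'$, and
\begin{equation}\label{transfer}
\mathbf e_m^{\sf T}(z-J)^{-1}\mathbf e_1=\frac{-g}{P+gf_0'},\qquad\mathbf e_m^{\sf T}(z-J)^{-1}\mathbf e_2=\frac{z+a_1}{P+gf_0'} .
\end{equation}
On the imaginary axis, $\re(P'/P)>0$. A root $\lambda$ on this axis is therefore simple and moves to the right as $g$ increases, since $\dd\lambda/\dd g=P/(gP')$. Both the modulus and the argument of $P(\ii\omega)$ increase with $\omega>0$. The first crossing thus occurs at $g_c$ and involves only $\pm\ii\omega_c$, and the origin is unstable for all $g>g_c$. At the crossing, $\dd\lambda/\dd g=f_0'\zeta_1/g_c$. In particular $\re\zeta_1>0$, and so $\gamma_r>0$.

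On homogeneous polynomials of degree $n$, the eigenvalues of $Jx\cdot\nabla$ are sums of $n$ eigenvalues of $J$. At $g_c$, the only sum with $2\le n\le4$ that equals $\ii\omega_c$ is $2\lambda+\bar\lambda$. Solving degree by degree, we obtain a polynomial $\zeta(x)$, depending smoothly on $g$ near $g_c$, such that
\begin{equation}\label{normal}
V\cdot\nabla\zeta=\lambda(g)\zeta-\gamma(g)|\zeta|^2\zeta+O(|x|^5).
\end{equation}
We normalize the linear part so that $x_m$ equals $\zeta+\bar\zeta$ plus stable modes, to first order. The residues of Eq.~(\ref{transfer}) then give $\partial_1\zeta(0)=\zeta_1$ and $\partial_2\zeta(0)=\zeta_2$ at $g_c$. Since $f''(q_0)=0$, neither $V$ nor $\zeta$ has quadratic terms. The resonant part of $\zeta_1f'''(q_0)x_m^3/6$ gives $\gamma(g_c)=\gamma$.

Let $\Pi$ be the spectral projection on the stable modes at $g_c$, and let $Q_s$ be a quadratic Lyapunov form for those modes. At $g_c$, the function $\Lambda=|\zeta|^2+Q_s(\Pi x)$ obeys
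\[
V\cdot\nabla\Lambda\le-2\gamma_r|\zeta|^4-\kappa|\Pi x|^2+C|x|^6 .
\]
For $g<g_c$ we take instead a quadratic Lyapunov form of $J$. In both cases $\Lambda$ is comparable to $|x|^2$ near the origin, and
\begin{equation}\label{lyap}
V\cdot\nabla\Lambda\le-\kappa|x|^{2+d},\qquad d=0\ \text{ if }g<g_c,\qquad d=2\ \text{ if }g=g_c .
\end{equation}

\subsection{Global behavior}

We show that, for $0<g\le g_c$, the origin is the only trajectory bounded on the whole time axis. The argument is a version of the off-axis circle criterion \cite{Cho,Tesi}. We include it because we need the critical value itself.

For $\omega\ge0$, write $P(\ii\omega)=\upsilon\,\ee^{\ii\vartheta}$. The derivatives of $\vartheta$ and $\log\upsilon$ with respect to $\omega$ are
\[
\Sigma_1=\sum_l\frac{a_l}{a_l^2+\omega^2},\qquad\Sigma_2=\sum_l\frac\omega{a_l^2+\omega^2}.
\]
They satisfy $\Sigma_1'\le0$ and $\Sigma_2'\ge-\Sigma_2^2$. With $T=\Sigma_2/\Sigma_1$, we get $\dd\upsilon/\dd\vartheta=\upsilon T$ and $\dd T/\dd\vartheta\ge-T^2$. Thus $\upsilon$ is an increasing convex function of $\vartheta$.

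Let $T_c$ be the value of $T$ at $\vartheta=\pi$, and set $Y(\vartheta)=\upsilon+g_cf_0'(\cos\vartheta+T_c\sin\vartheta)$. Then $Y(\pi)=Y'(\pi)=0$ and $Y''+Y\ge0$. Variation of constants gives $Y\ge0$ for $\vartheta\le2\pi$. The inequality extends to larger $\vartheta$ because $\upsilon$ increases and the other term is periodic. For $g\le g_c$, the function $\Phi=1/f_0'+g/P(\ii\omega)$ therefore satisfies
\begin{equation}\label{halfplane}
|\omega|\re\Phi\ge T_c\,\omega\im\Phi\qquad\text{for all real }\omega .
\end{equation}

Take a compactly supported invariant probability measure of the flow, and consider the stationary signals $p_1=f(q)-f_0$ and $p_2=x_m-p_1/f_0'$. By (H3), both are strictly increasing functions of $x_m$. Moreover, $p_2$ is obtained from $p_1$ through the filter $-\Phi$. Let $\dd S$ be the spectral measure of $p_1$, with total mass $\E p_1^2$. The product $p_1\dot p_2$ is the time derivative of a function of $x_m$, so it has mean zero, and $\int\omega\im\Phi\,\dd S=0$. By Eq.~(\ref{halfplane}),
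\[
\int_0^\infty\E\big[(p_1(t)-p_1(0))(p_2(t)-p_2(0))\big]\frac{\dd t}{t^2}=-\pi\int|\omega|\re\Phi\,\dd S\le0 .
\]
The product on the left is positive unless $x_m(t)=x_m(0)$. Hence $x_m$ is constant in time, and the measure is carried by the unique equilibrium, $x=0$.

The backward limit set of any bounded trajectory carries an invariant measure, so it contains the origin. The origin is stable by Eq.~(\ref{lyap}), and the trajectory is therefore zero.

For $g$ near $g_c$, the trajectories bounded on the whole axis lie in a fixed ball, because $M$ is stable and $f$ is bounded. By compactness, their union shrinks to the origin as $g\to g_c$. They then lie in the local center manifold, where Eq.~(\ref{normal}) describes a nondegenerate supercritical Hopf bifurcation \cite{Kuznetsov}. For $g$ slightly above $g_c$, every small nonzero trajectory in that manifold converges to a single hyperbolic stable cycle. This proves the first assertion of Theorem~\ref{th3}(c).

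\subsection{Location of the stationary distribution}

We call a set \emph{negligible} if its stationary probability is $O(\eta^n)$ for every $n$. In Eq.~(\ref{cascade}), $x$ is the sum of a bounded term and an exponentially filtered martingale. All $L^p$ norms of the latter are $O(\sqrt\eta)$, by the Burkholder--Rosenthal inequality. Thus $x$ has uniformly bounded moments, and the exterior of a large ball is negligible.

Consider the flow at the limiting value of $g$. By Gronwall's inequality, $x(t)$ follows it over any fixed time to any fixed accuracy, except with probability $O(\eta^n)$ for every $n$. By stationarity, if one point of a trajectory has a negligible neighborhood, then so do all its points. In particular, this holds for every unbounded trajectory.

\emph{Cases (a) and (b).} The complement of any neighborhood of the origin is negligible. Set $\varepsilon=\eta^{1/2}$ in case (a), and $\varepsilon=D^{1/4}$ in case (b). In the latter case, $V$ differs from its critical value by $O(\varepsilon^2|x|)$. Equation (\ref{lyap}) and Taylor's formula give, near the origin,
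\[
L\Lambda^n\le-\kappa|x|^{2n+d}+C\,d\,\varepsilon^2|x|^{2n}+C\varepsilon^{2+d}(|x|+\varepsilon)^{2n-2},
\]
with constants depending on $n$. We multiply $\Lambda^n$ by a fixed cutoff and use $\langle Lv\rangle=0$. For $y=x/\varepsilon$, this yields $\langle|y|^{2n+d}\rangle\le C(1+\langle|y|^{2n+d-2}\rangle)$. By H\"older's inequality,
\begin{equation}\label{moments}
\|x\|_p\le C_p\,\varepsilon\qquad\text{for all }p<\infty .
\end{equation}

\emph{Case (c).} Let $\Lambda_\Gamma$ be a smooth local Lyapunov function for $\Gamma$. It vanishes on $\Gamma$, and nearby it is positive with $V\cdot\nabla\Lambda_\Gamma<0$. Consider a shell $\{\delta_1\le\Lambda_\Gamma\le\delta_2\}$, with $0<\delta_1<\delta_2$ small. We apply $\langle Lv\rangle=0$ to a nondecreasing function of $\Lambda_\Gamma$ that has positive slope on the shell and is locally constant outside a slightly wider one. The probability of the shell is then at most $C\eta$ times that of a slightly wider shell. Iteration shows that the shell is negligible. Every bounded trajectory other than the origin and $\Gamma$ meets such a shell. The complement of any neighborhood of $\{0\}\cup\Gamma$ is therefore negligible.

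It remains to exclude the origin. By Eq.~(\ref{transfer}), $\mathbf e_1$ and $\mathbf e_2$ both have nonzero unstable components. Let $Q$ be a positive quadratic form of the unstable component that increases strictly along the linear flow, minus a small multiple of a Lyapunov form of the stable component. Then $Jx\cdot\nabla Q\ge\kappa|x|^2$, and $Q(\mathbf e_1),Q(\mathbf e_2)>0$. Near the origin,
\[
LQ=V\cdot\nabla Q+f(q)Q(\mathbf e_1)/N+c^2Q(\mathbf e_2)\ge\kappa\eta .
\]
Cutting off $Q$ in a negligible annulus and averaging shows that a neighborhood of the origin is negligible. Hence the complement of any neighborhood of $\Gamma$ is negligible. Every limit of the stationary distributions is invariant under the flow, so they converge to the time average on $\Gamma$.

\section{Derivation of the line shapes}\label{appC}

\subsection{The error estimate}

Let $v$ be smooth and compactly supported, and define the residual
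\[
A=f(q)-f_0-(z-L)v,\qquad A^\sharp(x)=\sup_{|x'-x|\le\eta}|\nabla A(x')| .
\]
We claim that, for bounded $g$, $\eta\le1$, and $|z|$ bounded away from zero,
\begin{equation}\label{error}
\big|R(z)-\langle f'(q)(1+N\Delta v)\rangle\big|\le C\big(\eta^{-1}\|A\|_4+\|A^\sharp\|_2\big).
\end{equation}

Let $u$, $X$ and $\mathcal E$ be associated with this $A$. The resolvent of $f(q)$ is $v+u+f_0/z$. By Eq.~(\ref{exact}), the left side of Eq.~(\ref{error}) equals $|\langle Nf'\Delta u\rangle|$, which is at most $\ell X$.

To apply Lemma~\ref{lem1}, we append the coordinates of $x$ to $q$ as silent units, whose nonlinearity is zero. Their filters satisfy (H2). For all units, $|\xi_l'(\tau)|\le C\ee^{-\kappa\tau}(1+|x|)$, and so $\beta_l(\bar A)\le C\|A\|_4$. In addition, $\sum_l\|G_l\|_2\le\ell X+C\|A^\sharp\|_2$, and the first term of Eq.~(\ref{shift}) is at most $\sqrt{\rmax}\|A\|_2X$. Equation (\ref{first}) gives
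\[
\mathcal E\le C\|A\|_4\,(X+\|A^\sharp\|_2).
\]

If $c^2\le1/N$, then $X^2\le N\mathcal E\le2\mathcal E/\eta$. Otherwise we repeat the proof of Theorem~\ref{th2}, where now $B\le C$ and $c^2\ge\eta/2$. The stimulus $\psi$ reproduces the effect of a spike on every coordinate except $x_1$. Equation (\ref{spikeflash}) therefore acquires the additional term
\[
\E_x^\psi\int_0^\infty\ee^{-zt}\big[A(x(t)+\ee^{-t/\td}\mathbf e_1/N)-A(x(t))\big]\dd t,
\]
whose $L^2$ norm is at most $\sqrt B\,\td\|A^\sharp\|_2/N$. In both cases, $X^2\le C(\mathcal E/\eta+\|A^\sharp\|_2^2)$. Combining this with the bound on $\mathcal E$ and solving for $X$ proves Eq.~(\ref{error}).

We construct $v$ by the perturbed test function method \cite{PSV}. Each function below is multiplied by a fixed cutoff that equals one near the origin or near $\Gamma$. The cutoff changes the residual by at most a power of $1/\eta$ on a negligible set, so it does not affect the estimates.

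\subsection{Below the instability}

Take $v=f_0'\,\mathbf e_m^{\sf T}(z-J)^{-1}x$. Since $v$ is linear, $Lv=V\cdot\nabla v$. Hence $A=O(|x|^3)$ and $\nabla A=O(|x|^2)$. By Eq.~(\ref{moments}), the error in Eq.~(\ref{error}) is $O(\sqrt\eta)$, and $\langle f'\rangle=f_0'+O(\eta)$. By Eq.~(\ref{transfer}), $N\Delta v=-gf_0'/(P+gf_0')$. This proves Eq.~(\ref{below}).

\subsection{At the instability}

The generator of Eq.~(\ref{SL}) is
\[
\mathcal L=(\alpha-\gamma|Z|^2)Z\partial+(\bar\alpha-\bar\gamma|Z|^2)\bar Z\bar\partial+\partial\bar\partial,\qquad\partial=\partial/\partial Z .
\]
Its stationary density is $p_*\propto\exp(2\alpha_r|Z|^2-\gamma_r|Z|^4)$. The noise is nondegenerate and $\mathcal L|Z|^2\le C-|Z|^2$, so the process is exponentially ergodic \cite{MT}. In particular, $|\E_ZZ_t|\le C(1+|Z|^2)\ee^{-\kappa t}$. The function $U=\int_0^\infty\ee^{-\nu t}\E_ZZ_t\,\dd t$ thus solves $(\nu-\mathcal L)U=Z$. By interior elliptic estimates, all its derivatives have polynomial growth, uniformly for bounded $\nu$ with $\re\nu\ge0$. We say that a function has \emph{charge} $n$ if a rotation of $Z$ by an angle $\vartheta$ multiplies it by $\ee^{\ii n\vartheta}$. Then $U$ has charge one.

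In the spiking model, set $Z=\zeta(x)/\varepsilon$, $w=\Pi y$ and $z=\ii\omega_c+\varepsilon^2\nu$. In the following expansions, $O(\varepsilon^n)$ denotes a function bounded, together with its $y$-gradient, by $C\varepsilon^n(1+|y|)^C$. We have $\lambda(g)=\ii\omega_c+\varepsilon^2\alpha+O(\varepsilon^4)$, $\partial_l\zeta=\zeta_l+O(\varepsilon^2)$ for $l=1,2$, and
\[
f(q)-f_0=\varepsilon f_0'(Z+\bar Z+w_m)+O(\varepsilon^3).
\]
Equation (\ref{normal}) and Taylor's formula give
\begin{equation}\label{expand}
L[U(Z)]=\ii\omega_cU+\varepsilon^2(\mathcal LU+F_1)+\varepsilon^3F_2+O(\varepsilon^4),
\end{equation}
where
\begin{gather*}
F_1=\varkappa\,\partial^2U+\bar\varkappa\,\bar\partial^2U,\qquad\varkappa=\frac{f_0\zeta_1^2/N+c^2\zeta_2^2}{2D},\\
F_2=\frac{f_0'}{2ND}(Z+\bar Z+w_m)(\zeta_1\partial+\bar\zeta_1\bar\partial)^2U .
\end{gather*}
The coefficients $\varkappa$ and $1/ND$ are bounded. Similarly, for any $F(Z,w)$ whose derivatives have polynomial growth,
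\[
(z-L)F=(\ii\omega_c-\mathcal L_0)F+O(\varepsilon^2),\qquad\mathcal L_0=\ii\omega_c(Z\partial-\bar Z\bar\partial)+Jw\cdot\nabla_w,
\]
with $J$ taken at $g_c$.

We now solve
\[
(\ii\omega_c-\mathcal L_0)U_1=\bar Z+w_m+F_1+\varepsilon F_2 .
\]
The right side is a finite sum of terms of two kinds. The first are functions of $Z$ with a charge $n\ne1$, on which the operator acts as multiplication by $\ii(1-n)\omega_c$. The second are functions of definite charge multiplied by linear forms in $w$. On these the operator is invertible, because the stable eigenvalues of $J$ have negative real parts. Hence $U_1$ exists, and its derivatives have polynomial growth, uniformly in the parameters.

For $v=f_0'(\varepsilon^{-1}U+\varepsilon U_1)$, the residual is $A=O(\varepsilon^3)$. By Eq.~(\ref{moments}), the error in Eq.~(\ref{error}) is at most $C/\varepsilon$, and so
\begin{equation}\label{almost}
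\varepsilon^2R(z)=f_0'^2\big\langle(\zeta_1\partial+\bar\zeta_1\bar\partial)U\big\rangle+O(\varepsilon).
\end{equation}

It remains to identify the limiting law of $Z$, which is tight by Eq.~(\ref{moments}). We repeat the expansion (\ref{expand}) for a smooth compactly supported function of $Z$, and average. The leading order shows that any limit law is invariant under rotations. For radial test functions the leading order vanishes. The next order then shows that their images under $\mathcal L$ have mean zero, since terms of nonzero charge average to zero in the limit. As $\mathcal L$ commutes with rotations, the limit law solves the stationary Fokker--Planck equation. It therefore has a smooth radial density with zero radial flux, which must be $p_*$.

Equation (\ref{moments}) and the uniform bounds on $U$ allow us to pass to the limit in Eq.~(\ref{almost}), uniformly in $\nu$. The term $\bar\partial U$ has charge two and averages to zero. Integration by parts gives $\int p_*\partial U=-\int U\partial p_*=\chi(\nu)$, which proves Eq.~(\ref{at}). The function transformed in Eq.~(\ref{chi}) is continuous and equals $\int p_*\partial Z=1$ at $t=0$, so $\chi\not\equiv0$.

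\subsection{Beyond the instability}

We first prove the sum rule. On $\Gamma$, the $n$-th Fourier coefficient of $x$ is $\hat f_n(\ii n\Omega-M)^{-1}\mathbf e_1$, for $n\ne0$. Differentiating $V\cdot\nabla\phi=\Omega$ gives the adjoint equation
\[
\frac{\dd}{\dd t}\nabla\phi=-M^{\sf T}\nabla\phi-f'\,\partial_1\phi\;\mathbf e_m .
\]
It follows that $\langle\ee^{\ii n\phi}\nabla\phi\rangle_\Gamma=d_n(\ii n\Omega-M^{\sf T})^{-1}\mathbf e_m$. By Parseval's identity,
\[
\Omega=\langle\nabla\phi\cdot\dot x\rangle_\Gamma=\Omega\sum_{n\ne0}\rho_n\,\mathbf e_m^{\sf T}(\ii n\Omega-M)^{-2}\mathbf e_1 .
\]
Differentiating $\mathbf e_m^{\sf T}(z-M)^{-1}\mathbf e_1=-g/P(z)$ in $z$ turns this into Eq.~(\ref{sumrule}).

In particular, $\partial_1\phi$ does not vanish identically on $\Gamma$. The first component of the adjoint equation is $(\dd/\dd t-a_1)\partial_1\phi=g\,\partial_2\phi$. By periodicity, $\partial_2\phi$ does not vanish identically either. Since $f>0$, the constant $D_\phi$ is comparable to $\eta$.

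Near $\Gamma$, Taylor's formula gives $L\ee^{\ii n\phi}=(\ii n\Omega+\sigma_n)\ee^{\ii n\phi}+O(\eta^2)$, where
\[
\sigma_n=\frac{\ii n}2\Big(\frac fN\partial_1^2\phi+c^2\partial_2^2\phi\Big)-\frac{n^2}2\Big(\frac fN(\partial_1\phi)^2+c^2(\partial_2\phi)^2\Big).
\]
Here and below, remainders are measured in the $C^1$ norm. Let $z_n=\ii n\Omega+\langle\sigma_n\rangle_\Gamma$. Then $z-z_n$ is the denominator in Eq.~(\ref{above}), and $|z-z_n|\ge\kappa\eta$. For $v_0=\hat f_n\ee^{\ii n\phi}/(z-z_n)$, the residual is $A_0+O(\eta)$, with
\[
A_0=f(q)-f_0-\hat f_n\ee^{\ii n\phi}\Big(1-\frac{\sigma_n-\langle\sigma_n\rangle_\Gamma}{z-z_n}\Big).
\]
This function and all its derivatives are uniformly bounded. Its restriction $A_\Gamma(\phi)$ to $\Gamma$ has vanishing $n$-th Fourier coefficient. For every $n'\ne n$ we have $|z-\ii n'\Omega|\ge\Omega/2$. The equation $(z-\Omega\,\dd/\dd\phi)v_1=A_\Gamma$ therefore has a periodic solution that is uniformly bounded together with its derivatives.

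For $v=v_0+v_1(\phi)$, the residual is $A=A_0-A_\Gamma(\phi)+O(\eta)$. Near $\Gamma$, it has a bounded gradient and satisfies $|A|\le C[\eta+{\rm dist}(x,\Gamma)]$. By Appendix~\ref{appB}, $\|A\|_4\to0$ and $\|A^\sharp\|_2=O(1)$. The error in Eq.~(\ref{error}) is thus $o(1/\eta)$. Finally, the convergence of the stationary distribution gives
\[
\langle f'(1+N\Delta v)\rangle=\frac{\ii n\hat f_n\,[d_n+o(1)]}{z-z_n}+O(1).
\]
This proves Eq.~(\ref{above}) and completes the proof of Theorem~\ref{th3}. \hfill$\square$

\end{document}
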